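# RELAXED PROJECTION METHODS FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS WITHOUT BOUNDED SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for relaxed projection methods in Hilbert spaces usually assume that the subdifferentials of the constraint functions are bounded on bounded sets. We study this assumption for consistent split feasibility problems defined by real-valued, lower semicontinuous convex functions.

It cannot be deleted from the existing theorems. For each admissible choice of parameters, the viscosity algorithms of Zhang, Guan and Yang fail to converge even weakly for some $C^\infty$ constraint with a Slater point. The relaxed CQ algorithm can converge weakly to an infeasible point. Nevertheless, without the assumption and under all summable perturbations, an explicit algorithm with a self-adaptive viscosity coefficient converges strongly, and the underlying Polyak iteration converges weakly.

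We also determine how the unperturbed Polyak iteration depends on a subgradient bound $M$. Suppose that the residual is at most $\epsilon$ on a ball of radius $R_0$ about a solution within distance $R$ of the starting point, and let $K=R^2/R_0^2\ge1$. Then residual $\epsilon$ is reached in $O(\ln^{\lfloor K\rfloor}(e+MR/\epsilon))$ steps, with a constant depending only on $K$ and the relaxation bounds. The exponent is optimal for every noninteger $K>1$.

2020 *Mathematics Subject Classification.* Primary 90C25; Secondary 47J25, 65K05.

*Key words and phrases.* Split feasibility problem with multiple output sets, subgradient projection, strong convergence, bounded perturbation resilience, self-adaptive step size.

## 1. Introduction

Let $A$ be a bounded linear operator between real Hilbert spaces, and let $C$ and $Q$ be closed convex subsets of its domain and target space. The split feasibility problem of Censor and Elfving [5] asks for a point $x\in C$ with $Ax\in Q$. Its standard solver is Byrne's CQ algorithm [4],
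$$x_{n+1}=P_C\big(x_n-\tau A^*(I-P_Q)Ax_n\big),\qquad 0<\tau<2/\|A\|^2.$$

Versions with several sets and with several operators appear in [6] and [14]. Zhang, Guan and Yang [21] combined them. Given bounded linear operators $A_j:H\to H_j$, their problem is to find a point of
$$S=\bigcap_{i=1}^t C_i\cap\bigcap_{j=1}^r A_j^{-1}(Q_j),\qquad C_i=\{c_i\le0\},\quad Q_j=\{q_j\le 0\},\tag{1.1}$$
where the functions $c_i$ and $q_j$ are convex.

Projections onto level sets are rarely explicit. Relaxed methods use instead the half-spaces
$$C_i^n=\{x:c_i(x_n)+\langle\xi_i^n,x-x_n\rangle\le0\},\qquad Q_j^n=\{y:q_j(A_jx_n)+\langle\zeta_j^n,y-A_jx_n\rangle\le0\},$$
with $\xi_i^n\in\partial c_i(x_n)$ and $\zeta_j^n\in\partial q_j(A_jx_n)$. For $t=r=1$ this gives Yang's relaxed CQ algorithm [20],
$$x_{n+1}=P_{C^n}\big(x_n-\tau A^*(I-P_{Q^n})Ax_n\big).\tag{1.2}$$
Xu [19] studied its weak convergence in Hilbert spaces. López et al. [10] introduced self-adaptive steps modeled on those of Polyak [13].

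To obtain strong convergence, the authors of [21] considered
$$y_n=x_n+e_n,\qquad x_{n+1}=\alpha_ng(y_n)+(1-\alpha_n)\big(y_n-\tau_n\nabla f_n(y_n)\big),\tag{1.3}$$
where $g$ is a contraction, $e_n$ is a perturbation, and
$$f_n(x)=\tfrac12\sum_il_i\operatorname{dist}(x,C_i^n)^2+\tfrac12\sum_j\lambda_j\operatorname{dist}(A_jx,Q_j^n)^2$$
with positive weights $l_i,\lambda_j$. The coefficients satisfy
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty.\tag{1.4}$$
In their first algorithm, $\tau_n$ stays in a suitable compact subinterval of $(0,1/(t\max_i l_i))$. In the second,
$$\tau_n=\frac{\rho_nf_n(y_n)}{\|\nabla f_n(y_n)\|^2+\varepsilon_n},\tag{1.5}$$
where $\inf_n\rho_n(4-\rho_n)>0$ and $\{\varepsilon_n\}$ is positive and bounded. Both convergence theorems assume the following.

**(B)** The subdifferentials $\partial c_i$ and $\partial q_j$ are bounded on bounded sets.

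Hypotheses of this kind have accompanied subgradient methods in Hilbert spaces since [13]; see [1, 2, 10, 19]. In infinite dimensions, (B) is a real restriction. For a bounded planar domain $D$, the convex functional $u\mapsto\int_D e^{u^2}$ is finite and continuous on $H_0^1(D)$, but it is unbounded on large balls [11]. In finite dimensions, (B) is automatic, but the subgradient bound $M$ still enters the classical estimate of $M^2R^2/\epsilon^2$ Polyak steps for reaching residual $\epsilon$ from distance $R$.

Some ways around (B) are known. Normalized subgradient steps of prescribed length give residual estimates without Lipschitz continuity [8, 12, 15], but they are not projection steps. Shrinking projection methods [16] produce Cauchy sequences by retaining every half-space. Recent estimates for Polyak-type steps use Hölder or generalized smoothness conditions [7, 17]. These results do not decide whether the relaxed projection step itself needs (B).

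We prove the following for consistent problems with real-valued, lower semicontinuous convex constraints.

1. Hypothesis (B) cannot be dropped for (1.3), whatever admissible parameters are fixed, even with a single smooth constraint and a Slater point (Theorem 5.1). Nor can it be dropped for (1.2) with $A=I$ and $\tau=1$ (Theorem 5.2).
2. It becomes unnecessary after two changes: violations are measured by function values, and $\alpha_n$ is reduced where the subgradient is large. The new algorithm converges strongly under all summable perturbations (Theorem 3.1). Without the viscosity term it converges weakly (Theorem 3.2), which removes the boundedness hypothesis from Polyak's weak convergence theorem.
3. With the ratio $K$ of the abstract fixed, the worst-case cost of the unperturbed Polyak iteration grows like $(\ln M)^{\lfloor K\rfloor}$ for noninteger $K>1$ (Theorems 3.3 and 5.3). The classical estimate grows like $M^2$.

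The positive results rest on a geometric estimate used by Shor [15] and Nesterov [12] for normalized steps. We apply it to bound the total length of the projection steps taken at points of large residual. This replaces the usual demiclosedness argument, which is unavailable here (Proposition 2.4).

Section 2 collects the tools. Section 3 contains the algorithms and their analysis, and Section 4 gives some consequences. Section 5 presents the counterexamples and the lower bound.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B(z,R)$ for a closed ball, and $s_+=\max\{s,0\}$. A real-valued, lower semicontinuous convex function on a Hilbert space is continuous and weakly lower semicontinuous, and its subdifferential is nonempty and locally bounded [3]. The subdifferential is bounded on bounded sets if and only if the function is [2].

If $S$ is nonempty, closed and convex and $g$ is a contraction, then $P_Sg$ has a unique fixed point $z$. This is the unique point of $S$ such that
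$$\langle g(z)-z,y-z\rangle\le0\qquad\text{for all }y\in S.\tag{2.1}$$

**Lemma 2.1** (Opial; see [3]). *Let $S\neq\emptyset$. If $\|x_n-z\|$ converges for every $z\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.2** ([18]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nb_n+\eta_n$. Suppose that $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup b_n\le0$, $\eta_n\geq 0$ and $\sum\eta_n<\infty$. Then $s_n\to0$.*

Part (ii) of the next lemma is the estimate of [12, 15] mentioned above.

**Lemma 2.3.** *Let $F:H\to[0,\infty)$ be continuous and convex, with $F(z)=0<F(y)$, and let $v\in\partial F(y)$. Then $v\ne0$. For $\omega\in(0,1]$ and $\omega'\in[\omega,2-\omega]$, put*
$$a=\frac v{\|v\|},\qquad \ell=\omega'\frac{F(y)}{\|v\|},\qquad\delta=\langle a,y-z\rangle.$$

(i) *We have $\delta\ge\ell/2$ and $\|y-\ell a-z\|^2\le\|y-z\|^2-\omega\ell\delta$.*

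(ii) *If $F\le\epsilon$ on $B(z,R_0)$, then $\delta\ge R_0+(F(y)-\epsilon)/\|v\|$.*

*Proof.* The subgradient inequality at $z$ gives $F(y)\le\langle v,y-z\rangle$. Thus $v\neq0$ and $\ell\le\omega'\delta$. Hence $-2\ell\delta+\ell^2\le-(2-\omega')\ell\delta$, which proves (i). Part (ii) follows from
$$\epsilon\ge F(z+R_0a)\ge F(y)+\|v\|(R_0-\delta).\qquad\square$$

The usual proofs show that a weak limit is feasible whenever the projection steps tend to zero. This implication fails for every residual that is not bounded on bounded sets.

**Proposition 2.4.** *Let $F:H\to[0,\infty)$ be continuous, convex and unbounded on some bounded set. Let $v(\cdot)$ be any selection of $\partial F$. Then every $w\in H$ is the weak limit of a sequence $\{x_k\}$ with $F(x_k)>1$ and $F(x_k)/\|v(x_k)\|\to0$.*

*Proof.* Choose $p_k\rightharpoonup p$ with $F(p_k)\to\infty$, and put $u_k=2(p_k-p)\rightharpoonup0$. Since
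$$2F(p_k)\le F(w+u_k)+F(2p-w),$$
the convex functions $\varphi_k(s)=F(w+su_k)$ satisfy $\varphi_k(0)=F(w)$ and $\varphi_k(1)\to\infty$.

Integrate the derivative of $\ln\max\{1,\varphi_k\}$ over $[0,1]$. For large $k$, this yields points of differentiability $s_k\in(0,1)$ with $\varphi_k(s_k)>1$ and $\varphi_k'(s_k)/\varphi_k(s_k)\to\infty$. Put $x_k=w+s_ku_k$. Then $x_k\rightharpoonup w$ and $\varphi_k'(s_k)=\langle v(x_k),u_k\rangle$. The conclusion follows because $\{u_k\}$ is bounded. $\square$

## 3. Main results

Only the following assumptions are used in this section.

**(A1)** The set $S$ in (1.1) is nonempty.

**(A2)** The functions $c_i:H\to\mathbb R$ and $q_j:H_j\to\mathbb R$ are convex and lower semicontinuous.

Fix positive weights $l_i,\lambda_j$ and merge the constraints, in the classical way, into the residual
$$F(x)=\Big(\sum_{i=1}^tl_i\,c_i(x)_+^2+\sum_{j=1}^r\lambda_j\,q_j(A_jx)_+^2\Big)^{1/2}.$$
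It is continuous and convex, and $S=\{F=0\}$. If $F(y)>0$, choose any $\xi_i\in\partial c_i(y)$ and $\zeta_j\in\partial q_j(A_jy)$, and put
$$v(y)=\frac1{F(y)}\Big(\sum_il_i\,c_i(y)_+\,\xi_i+\sum_j\lambda_j\,q_j(A_jy)_+\,A_j^*\zeta_j\Big).$$
If $F(y)=0$, put $v(y)=0$. In both cases $v(y)\in\partial F(y)$. Indeed, the Cauchy–Schwarz and subgradient inequalities give
$$F(y)F(x)\ge\sum_il_i\,c_i(y)_+c_i(x)+\sum_j\lambda_j\,q_j(A_jy)_+q_j(A_jx)\ge F(y)^2+F(y)\langle v(y),x-y\rangle.$$

Fix $\omega\in(0,1]$ and relaxation parameters $\omega_n\in[\omega,2-\omega]$. They correspond to $\rho_n/2$ in (1.5). Both algorithms use the step
$$y_n=x_n+e_n,\qquad v_n=v(y_n),\qquad u_n=y_n-\omega_n\frac{F(y_n)}{\|v_n\|^2}v_n,\tag{3.1}$$
with $u_n=y_n$ when $F(y_n)=0$. Given $z\in S$, we write $a_n,\ell_n,\delta_n$ for the quantities of Lemma 2.3 at $y_n$. When $F(y_n)=0$, we set $\ell_n=\delta_n=0$.

**Algorithm 1.** Let $g:H\to H$ be a contraction with coefficient $\kappa\in[0,1)$, let $\sigma\in(0,1]$, and let $x_1\in H$. Compute (3.1) and set
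$$\theta_n=\frac1{1+\|v_n\|},\qquad\alpha_n=\frac{\theta_n}{(1+\theta_1+\dots+\theta_n)^\sigma},\qquad x_{n+1}=\alpha_ng(y_n)+(1-\alpha_n)u_n.$$

An iteration needs one value and at most one subgradient of each constraint, and no operator norm. If $\{v_n\}$ is bounded, then $\alpha_n$ has the familiar order $n^{-\sigma}$.

**Theorem 3.1.** *Assume (A1), (A2) and $\sum_n\|e_n\|<\infty$. Then the sequence generated by Algorithm 1 converges strongly to the solution $z\in S$ of (2.1).*

*Proof.* By Lemma 2.3(i), $\|u_n-z\|\le\|y_n-z\|$. Therefore
$$\begin{aligned}\|x_{n+1}-z\|&\le(1-(1-\kappa)\alpha_n)\|y_n-z\|+\alpha_n\|g(z)-z\|\\&\le\max\Big\{\|x_n-z\|,\frac{\|g(z)-z\|}{1-\kappa}\Big\}+\|e_n\|.\end{aligned}$$
Thus $\{x_n\}$, $\{y_n\}$ and $\{g(y_n)\}$ are bounded. Next,
$$\|x_{n+1}-z\|^2\le\alpha_n\|g(y_n)-g(z)\|^2+(1-\alpha_n)\|u_n-z\|^2+2\alpha_n\langle g(z)-z,x_{n+1}-z\rangle.$$
Note that $\alpha_n\le\theta_n/(1+\theta_n)^\sigma\le2^{-\sigma}$. Put $s_n=\|x_n-z\|^2$ and $\omega_0=(1-2^{-\sigma})\omega$. By Lemma 2.3(i) and boundedness, there is a constant $D$ such that
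$$s_{n+1}\le(1-(1-\kappa)\alpha_n)s_n-\omega_0\ell_n\delta_n+2\alpha_n\langle g(z)-z,x_{n+1}-z\rangle+D\|e_n\|,\tag{3.2}$$
$$\|x_{n+1}-y_n\|\le\ell_n+D\alpha_n.\tag{3.3}$$

We first show that $\sum\theta_n=\infty$. Suppose otherwise. Then $\|v_n\|\to\infty$ and $\sum\alpha_n<\infty$, so (3.2) gives $\sum\ell_n\delta_n<\infty$. Choose $R_0>0$ with $F\le1$ on $B(z,R_0)$. By Lemma 2.3(ii),
$$\delta_n\ge R_0-1/\|v_n\|\ge R_0/2$$
for large $n$. Hence $\sum\ell_n<\infty$, and (3.3) shows that $\{y_n\}$ converges in norm. Since $\partial F$ is bounded near the limit, this contradicts $\|v_n\|\to\infty$.

It follows that
$$\alpha_n/\theta_n\to0,\qquad\alpha_n\to0,\qquad\sum_n\alpha_n\ge\sum_n\frac{\theta_n}{1+\theta_1+\dots+\theta_n}=\infty,\tag{3.4}$$
where the last series diverges by the Abel–Dini theorem. Set
$$b_n=2\langle g(z)-z,x_{n+1}-z\rangle-\omega_0\ell_n\delta_n/\alpha_n.$$
By (3.2) and Lemma 2.2, it remains to prove $\limsup b_n\le0$.

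Suppose that $b_n\ge b>0$ along a subsequence, to which all limits below refer. Then $\ell_n\delta_n=O(\alpha_n)$. Since $\delta_n\ge\ell_n/2$, we get $\ell_n\to0$. Thus $x_{n+1}-y_n\to0$ by (3.3).

Given $\epsilon>0$, choose $R_0>0$ with $F\le\epsilon$ on $B(z,R_0)$. Whenever $F(y_n)>\epsilon$, Lemma 2.3(ii) gives
$$\ell_n\delta_n\ge\omega\epsilon R_0\theta_n.$$
By (3.4), this happens only finitely often along the subsequence. Hence $F(y_n)\to0$.

Pass to a further subsequence with $y_n\rightharpoonup x^*$. Weak lower semicontinuity gives $x^*\in S$. Then (2.1) yields $b\le2\langle g(z)-z,x^*-z\rangle\le0$, a contradiction. $\square$

Omitting the viscosity term leaves Polyak's iteration for $F$.

**Algorithm 2.** Let $x_1\in H$. Compute (3.1) and set $x_{n+1}=u_n$.

**Theorem 3.2.** *Assume (A1), (A2) and $\sum_n\|e_n\|<\infty$. Then the sequence generated by Algorithm 2 converges weakly to a point of $S$.*

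*Proof.* For every $z\in S$ we have $\|x_{n+1}-z\|\le\|x_n-z\|+\|e_n\|$, so $\|x_n-z\|$ converges. Fix one such $z$. Lemma 2.3(i) gives $\sum\ell_n\delta_n<\infty$.

Let $\epsilon>0$ and $E=\{n:F(y_n)>\epsilon\}$. By continuity of $F$ at $z$ and Lemma 2.3(ii), $\delta_n$ is bounded away from zero on $E$. Thus
$$\sum_{n\in E}\ell_n<\infty.\tag{3.5}$$
Suppose that $E$ contains all large integers. Then $\{y_n\}$ converges in norm, so $\{v_n\}$ is bounded. This contradicts (3.5), since $\ell_n\ge\omega\epsilon/\|v_n\|$ on $E$.

Therefore each $n$ has a first index $m(n)\ge n$ outside $E$, and
$$\|y_n-y_{m(n)}\|\le\sum_{k\in E,\ k\ge n}\ell_k+\sum_{k>n}\|e_k\|\to0.$$
Consequently all weak cluster points of $\{x_n\}$ lie in the closed convex set $\{F\le\epsilon\}$. As $\epsilon$ is arbitrary, they lie in $S$, and Lemma 2.1 applies. $\square$

We now estimate the effect of large subgradients on the number of steps.

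**Theorem 3.3.** *Assume (A1) and (A2), and run Algorithm 2 with $e_n=0$. Let $z\in S$, $\epsilon,R_0,R>0$ and $K\ge1$ satisfy*
$$F\le\epsilon\ \text{ on }B(z,R_0),\qquad\|x_1-z\|\le R,\qquad R^2\le KR_0^2.$$
*If $F(x_n)>\epsilon$ and $\|v_n\|\le M$ for $n=1,\dots,N$, then*
$$N\le C(K,\omega)\,\Lambda^{\lfloor K\rfloor},\qquad\Lambda=\ln\Big(e+\frac{MR}\epsilon\Big),$$
*where $C(K,\omega)$ depends only on $K$ and $\omega$.*

*Proof.* Assume $N\ge1$. For $n\le N$, Lemma 2.3 gives $R_0\le\delta_n\le\|x_n-z\|\le R$. Moreover,
$$\epsilon<F(x_n)\le MR,\qquad\ell_n\ge\frac{\omega\epsilon}M,\qquad\sum_{n=1}^N\ell_n\le\frac{R^2}{\omega R_0}\le\frac{KR_0}\omega.\tag{3.6}$$
Let $k=\lfloor K\rfloor$. Choose $\eta\in(0,1)$, depending only on $K$, such that
$$K':=K/(1-\eta)^2<1+k(1-\eta).$$

*Step 1: Localization.* Group the indices $n\le N$ according to the integer part of $(\ell_1+\dots+\ell_{n-1})/(\eta R_0)$. This gives at most $1+K/(\omega\eta)$ blocks of consecutive indices. If $n_0$ is the first index of a block, every $n$ in that block satisfies $\|x_n-x_{n_0}\|\le\eta R_0$. Hence
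$$\langle a_n,x_{n_0}-z\rangle\ge(1-\eta)R_0.\tag{3.7}$$

By an *interval* we mean a nonempty set of consecutive indices within one block. For an interval $J$, let $w_J$ be the point of least norm in $\operatorname{conv}\{a_n:n\in J\}$, and put $\Psi(J)=\|w_J\|^{-2}$. By (3.7),
$$1\le\Psi(J)\le K'.$$

*Step 2: Heavy intervals.* Call a subinterval $J$ of an interval $I$ *heavy in $I$* if $\Psi(J)>\Psi(I)-1+\eta$. We claim that in this case
$$\langle a_i,w_J\rangle\ge\gamma:=\frac\eta{2K'}\qquad\text{for every }i\in I.\tag{3.8}$$
Write $\psi=\Psi(J)$. The point $(a_i+\psi w_J)/(1+\psi)$ belongs to $\operatorname{conv}\{a_n:n\in I\}$, so
$$1+\psi+2\psi\langle a_i,w_J\rangle\ge\frac{(1+\psi)^2}{\Psi(I)}>\frac{(1+\psi)^2}{1+\psi-\eta}\ge1+\psi+\eta.$$
This proves (3.8).

*Step 3: There are few disjoint heavy intervals.* Let $J_1,\dots,J_T$ be disjoint intervals, heavy in $I$ and listed in increasing order. Put
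$$L_s=\sum_{n\in J_s}\ell_n,\qquad m_s=\min\{F(x_n):n\in J_1\cup\dots\cup J_s\}.$$
For $p<s$, let $\Sigma=L_{p+1}+\dots+L_s$. We show that
$$\frac{m_p}{m_s}\ge\frac{\omega\gamma}4\cdot\frac\Sigma{L_s}.\tag{3.9}$$
Since $m_p\ge m_s$, we may assume $\gamma\Sigma\ge4L_s$.

Let $i$ attain $m_p$, and let $j$ be the first index of $J_s$. We have $x_i-x_j=\sum_{i\le n<j}\ell_na_n$, so (3.8) gives
$$\langle w_{J_s},x_i-x_j\rangle\ge\gamma(\Sigma-L_s).$$
Because $w_{J_s}$ is a convex combination, the same inequality holds with $a_n$ in its place for some $n\in J_s$. Since $\|x_j-x_n\|\le L_s$ and $\gamma\le1$,
$$\langle a_n,x_i-x_n\rangle\ge\gamma\Sigma-2L_s\ge\gamma\Sigma/2.$$
Also $\|v_n\|=\omega_nF(x_n)/\ell_n\ge\omega m_s/L_s$. The subgradient inequality gives $m_p=F(x_i)\ge\|v_n\|\langle a_n,x_i-x_n\rangle$, and (3.9) follows.

Let $W=\lceil4e/(\omega\gamma)\rceil$, and suppose $T>W$. Apply (3.9) with $p=s-W$. The arithmetic–geometric mean inequality gives
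$$\ln\frac{m_{s-W}}{m_s}\ge1+\frac1W\sum_{h=0}^{W-1}\ln\frac{L_{s-h}}{L_s},\qquad W<s\le T.$$
By (3.6), any ratio of two numbers $m_s$ is at most $MR/\epsilon$. Any ratio of two numbers $L_s$ is at most $KMR/(\omega^2\epsilon)$. Summing over $s$ and telescoping on both sides, we obtain
$$T-W\le W\ln\frac{MR}\epsilon+W\ln\frac{KMR}{\omega^2\epsilon}.$$
Thus, in all cases, $T\le C_1\Lambda$ with $C_1=C_1(K,\omega)$.

*Step 4: Induction.* Let $N_j$ be the largest cardinality of an interval with $\Psi<1+j(1-\eta)$, or zero if there is none. Then $N_0=0$.

Suppose $\Psi(I)<1+j(1-\eta)$. Every subinterval $J$ with $N_{j-1}+1$ elements satisfies $\Psi(J)\ge1+(j-1)(1-\eta)$, and is therefore heavy in $I$. Step 3 gives
$$N_j+1\le(C_1\Lambda+1)(N_{j-1}+1).$$
Every block has $\Psi\le K'<1+k(1-\eta)$. Consequently
$$N\le\Big(1+\frac K{\omega\eta}\Big)(C_1\Lambda+1)^k.\qquad\square$$

**Remark 3.4.** Theorems 3.1 and 3.2 give bounded perturbation resilience: one may take $e_n=\beta_nd_n$ with $\{d_n\}$ bounded and $\sum|\beta_n|<\infty$. This includes the inertial terms used in the experiments of [21]. The additional condition $\|e_n\|/\alpha_n\to0$ imposed there is not needed.

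**Remark 3.5.** Theorem 3.3 improves the classical estimate when $M$ is large and $K$ is fixed. If $S$ has empty interior, $K$ must grow as $\epsilon\to0$. For large $K$, the bound $N\le MR^2/(\omega^2\epsilon R_0)$, which follows from (3.6), may be better.

## 4. Corollaries

### 4.1. Convex minimization with known optimal value

A single inequality $c\le0$ is the case $t=r=1$, $l_1=1$, $q_1\equiv-1$ of (1.1). Then $F=c_+$. Taking $c=\varphi-\min\varphi$ in Theorems 3.1 and 3.2 gives the following.

**Corollary 4.1.** *Let $\varphi:H\to\mathbb R$ be continuous and convex, and suppose that it attains its minimum. Let $\omega_n\in[\omega,2-\omega]$ for some $\omega\in(0,1]$. Then Polyak's iteration*
$$x_{n+1}=x_n-\omega_n\frac{\varphi(x_n)-\min\varphi}{\|v_n\|^2}v_n,\qquad v_n\in\partial\varphi(x_n),$$
*kept constant once it reaches a minimizer, converges weakly to a minimizer. Algorithm 1 with $c=\varphi-\min\varphi$, $g=0$ and summable perturbations converges strongly to the minimizer of least norm.*

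### 4.2. Problems with an interior solution

**Corollary 4.2.** *Assume (A2) and $B(z,R_0)\subset S$ with $R_0>0$. Let $R\ge\max\{R_0,\|x_1-z\|\}$ and $K=R^2/R_0^2$. For Algorithm 2 with $e_n=0$, put $M_N=\max_{n\le N}\|v_n\|$. Then*
$$\min_{n\le N}F(x_n)\le4M_NR\exp\Big(-\big(N/C(K,\omega)\big)^{1/\lfloor K\rfloor}\Big).$$

*Proof.* Suppose that the minimum is positive. Apply Theorem 3.3 with any smaller $\epsilon>0$. By (3.6), $e+M_NR/\epsilon\le4M_NR/\epsilon$. Solve for $\epsilon$ and let it increase to the minimum. $\square$

## 5. Examples

### 5.1. Prescribed viscosity coefficients

Let $H=\ell^2$, with orthonormal basis $b_0,b_1,\dots$ and coordinates $x(k)=\langle x,b_k\rangle$. In (1.3), take $t=r=1$, $c_1=c$, $A_1=I$, $q_1\equiv-1$, $e_n=0$ and $g\equiv b_0$. For differentiable $c$, the iteration at an infeasible point is
$$x_{n+1}=\alpha_nb_0+(1-\alpha_n)\Big(x_n-\Omega_n(d_n)\,d_n\frac{\nabla c(x_n)}{\|\nabla c(x_n)\|}\Big),\qquad d_n=\frac{c(x_n)}{\|\nabla c(x_n)\|}.\tag{5.1}$$
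The two step rules of [21] correspond to
$$\Omega_n(d)=l_1\tau_n\qquad\text{and}\qquad\Omega_n(d)=\frac{\rho_n}2\cdot\frac{l_1^2d^2}{l_1^2d^2+\varepsilon_n}.$$
For some $\omega\in(0,1]$, each rule satisfies
$$0\le\Omega_n\le2,\qquad\Omega_n(d)\ge\omega\quad\text{for all }n\text{ and all }d\ge1/4.\tag{5.2}$$

**Theorem 5.1.** *Let $\{\alpha_n\}$ satisfy (1.4) and let $\{\Omega_n\}$ satisfy (5.2). There is a convex $C^\infty$ function $c:\ell^2\to\mathbb R$ with $\inf c<0$ for which (5.1), started at $x_1=b_1$, does not converge weakly. Moreover, $\operatorname{dist}(x_n,\{c\le0\})\ge1/2$ infinitely often.*

*Proof.* We alternate two phases. In the first, the gradient is so large that the projection is negligible, and the iterate drifts toward $b_0$. In the second, a single projection activates a new coordinate in which the gradient is large again.

Put
$$\nu=\inf_n(1-\alpha_n)>0,\qquad\theta=\frac{\nu\omega}{24},\qquad\beta=\frac{\nu\theta}8,\qquad\eta=\frac{\beta\nu\theta}6.$$
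Fix a convex $C^\infty$ function $\chi$ with $\chi(s)=s_+$ for $|s|\ge1$. Then $\chi\ge0$, $0\le\chi'\le1$ and $\chi(0)\le1/2$. We shall choose nonnegative convex $C^\infty$ functions $w_k$ that vanish on $(-\infty,\theta]$. Define
$$h(x)=x(0)+\eta\sum_{k\ge1}\chi\Big(\frac{\beta x(k)-x(k+1)}\eta-2\Big),\qquad W(x)=\sum_{k\ge1}w_k(x(k)),$$
$$c=h+\chi(W-1-h).$$
Both sums are locally finite on $\ell^2$. The map $(s,s')\mapsto s+\chi(s'-s)$ is convex and nondecreasing in each variable. Hence $c$ is convex and $C^\infty$. Also $c(x)\ge x(0)$ and $c(-b_0)=-1+\chi(0)<0$.

If $W\ge h+2$, then $c=W-1$ and $\nabla c=\nabla W$. If $W=0$ and $h\ge0$, then $c=h$ and $\nabla c=\nabla h$.

Say that $x$ is *in state $k$* if
$$|x(0)|\le1,\qquad4\theta\le x(k)\le2,\qquad x(j)=0\quad(j>k),$$
$$0\le x(j)\le\theta\quad\text{and}\quad\beta x(j)\le x(j+1)\qquad(1\le j<k).$$
The point $x_1=b_1$ is in state 1. Suppose that $w_1,\dots,w_{k-1}$ have been chosen, that $x_m$ is in state $k$, and that all earlier iterates vanish in the coordinates $j\ge k$. The remaining choices then have no effect on $x_1,\dots,x_m$.

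Put $s=x_m(k)$ and $\pi_n=\prod_{i=m}^{n-1}(1-\alpha_i)$. By (1.4), there is a first $N>m$ with $\pi_Ns\le\theta$. Let
$$\delta=\tfrac12\min\{\pi_{N-1}s-\theta,\ \nu\theta\}>0.$$
Choose an integer $p\ge4N/\delta$ and define
$$w_k(y)=5\Big[\chi\Big(\frac{2(y-\theta)}\delta-1\Big)\Big]^p.$$
On $[\theta+\delta,2]$ we have $w_k\ge5$ and $w_k/w_k'\le2/p\le\delta/(2N)$.

We claim that, for $m\le n\le N$,
$$\begin{gathered}x_n(0)=1-\pi_n(1-x_m(0)),\qquad x_n(j)=\pi_nx_m(j)\quad(j\ne0,k),\\ \pi_ns-(n-m)\delta/N\le x_n(k)\le\pi_ns.\end{gathered}\tag{5.3}$$
This is clear for $n=m$. Whenever (5.3) holds, we have $x_n(k)\ge\nu\theta/2$, because $\pi_Ns>\nu\theta$. Thus the $k$th summand of $h$ is in its affine range. All other summands vanish together with their gradients; for the summand $k-1$, use $\beta\theta\le\nu\theta/2$. Hence
$$h(x_n)=x_n(0)+\beta x_n(k)-2\eta\le3,\qquad\nabla h(x_n)=b_0+\beta b_k-b_{k+1}.\tag{5.4}$$
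If $n<N$, then $x_n(k)\in[\theta+\delta,2]$, so $W(x_n)=w_k(x_n(k))\ge5$. Therefore $\nabla c(x_n)$ is a positive multiple of $b_k$, and $d_n\le\delta/(2N)$. This proves (5.3) for $n+1$.

At $n=N$ we have $\pi_N\le1/4$, so
$$1/2\le x_N(0)\le1,\qquad\nu\theta/2\le x_N(k)\le\theta,\qquad W(x_N)=0.$$
By (5.4), $c(x_N)=h(x_N)\in[x_N(0),x_N(0)+1]$ and $d_N\ge1/(2\sqrt3)>1/4$. It follows that
$$x_{N+1}=\alpha_Nb_0+(1-\alpha_N)\big(x_N-\mu(b_0+\beta b_k-b_{k+1})\big),\qquad\omega/6\le\mu\le h(x_N)\le2.$$
In particular,
$$|x_N(0)-\mu|\le1,\qquad\beta\theta\le\nu\theta/4\le x_N(k)-\beta\mu\le\theta,\qquad4\theta\le(1-\alpha_N)\mu\le2.$$
Thus $x_{N+1}$ is in state $k+1$, and the construction continues.

At each of the infinitely many indices $N$ obtained in this way,
$$x_N(0)\ge1/2,\qquad x_N(0)-x_{N+1}(0)\ge4\theta-\alpha_N.$$
The second inequality excludes weak convergence. The first gives the distance estimate, since $\{c\le0\}\subset\{x(0)\le0\}$. $\square$

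For this constraint, the unperturbed Algorithm 2 converges in norm to a solution. Indeed, Lemma 2.3 at an interior solution gives $\sum\ell_n<\infty$, and Theorem 3.2 shows that the limit is feasible. The failure above is therefore caused by the prescribed viscosity term.

### 5.2. The relaxed CQ algorithm

The next construction moves slowly along a noncompact curve, an idea familiar from Hundal's example [9].

**Theorem 5.2.** *On $H=\mathbb R\times L^2(\mathbb R)$ there are a continuous convex function $c$ and a Lipschitz convex function $q$, with $c(0)=q(0)=0$, having the following property. For some starting point, iteration (1.2) with $A=I$ and $\tau=1$ converges weakly to a point where $c=1$. Both functions are affine near every iterate, so the subgradients used are unique.*

*Proof.* The unit vectors $\Gamma(s)=(4/\pi)^{1/4}e^{-2(\,\cdot\,-s)^2}$ of $L^2(\mathbb R)$ satisfy $\langle\Gamma(s),\Gamma(s')\rangle=e^{-(s-s')^2}$, and $\Gamma(s)\rightharpoonup0$ as $s\to\infty$. Put
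$$s_n=\sum_{i=1}^{n-1}\frac1i,\qquad h_n=\exp\Big(-\sum_{i=1}^{n-1}\frac1{i^2}\Big)\Gamma(s_n),\qquad p_n=h_n-h_{n+1}.$$
Then $h_n\rightharpoonup0$ and $e^{-2}\le\|h_n\|\le1$. Direct calculation gives
$$\frac{\langle h_{n+1},\Gamma(s)\rangle}{\langle h_n,\Gamma(s)\rangle}=\exp\Big(\frac{2(s-s_{n+1})}n\Big).\tag{5.5}$$
Hence $\langle p_n,h_{n+1}\rangle=0$ and $\langle p_n,h_m\rangle\le0$ for $m>n$. Also $0<\|p_n\|\le1$.

Let $\kappa_1=1$ and $\kappa_{n+1}=\kappa_n\|p_n\|^2/2$. Define the 1-Lipschitz convex function
$$q(a,h)=\sup_n\kappa_n\langle p_n,h\rangle.$$
At $h=h_n$, the $n$th term equals $\kappa_n\|p_n\|^2$. Earlier terms are nonpositive, and later terms are at most half as large. So $q$ equals its $n$th term near $x_n:=(1,h_n)$. Consequently
$$Q^n=\{(a,h):\langle p_n,h\rangle\le0\},\qquad P_{Q^n}x_n=x_{n+1}.$$

Let $\Gamma_m=\Gamma((s_m+s_{m+1})/2)$. By (5.5), the sequence $n\mapsto\langle\Gamma_m,h_n\rangle$ increases strictly up to $n=m$ and then decreases strictly. Choose $\theta_m$ with
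$$\sup_{n\ne m}\langle\Gamma_m,h_n\rangle<\theta_m<\langle\Gamma_m,h_m\rangle.$$
Then $\theta_m>\langle\Gamma_m,h_{m+1}\rangle\ge e^{-3}$. Define
$$c(a,h)=a+\sum_m\frac{(\langle\Gamma_m,h\rangle-\theta_m)_+}{\theta_m-\langle\Gamma_m,h_{m+1}\rangle}.$$
Since $\Gamma_m\rightharpoonup0$ and $\theta_m>e^{-3}$, the sum is locally finite. Thus $c$ is continuous and convex.

Near $x_n$, only the $n$th summand is nonzero, and it is affine. The linearization of $c$ at $x_n$ therefore vanishes at $x_{n+1}$. Hence $x_{n+1}\in C^n$ and $x_{n+1}=P_{C^n}P_{Q^n}x_n$, which is (1.2). Finally, $x_n\rightharpoonup(1,0)$ and $c(1,0)=1$. $\square$

### 5.3. Optimality of the exponent

**Theorem 5.3.** *Let $k$ be an integer with $1\le k<K$. There is $C_0=C_0(K)>0$ such that, for all sufficiently large $M$, there exist an $M$-Lipschitz convex function $c$ on $\mathbb R^k$, a selection of its subgradients, and a point $z$ with the following properties.*

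(i) *$\|z\|^2\le K$ and $c\le0$ on $B(z,1)$.*

(ii) *Algorithm 2 with $F=c_+$, $x_1=0$, $e_n=0$ and any relaxations $\omega_n\in(0,2)$ needs at least $C_0(\ln M)^k$ steps to reach $F\le1$.*

*In particular, the exponent in Theorem 3.3 is optimal for every noninteger $K>1$.*

*Proof.* Choose $\eta\in(0,1/2)$ with $(1+\eta)^2k/(1-2\eta)\le K$. Let $G$ be the $k\times k$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $-\eta$. Its eigenvalues are at least $1-2\eta$, so it is the Gram matrix of a basis $b_1,\dots,b_k$ of unit vectors.

For $L\ge2$, put $\beta_j=(L/\eta)^j$ and
$$\varphi_1(x)=L+\beta_1\langle b_1,x\rangle,\qquad\varphi_j(x)=\beta_j\langle b_j,x\rangle\quad(j\ge2).$$
First consider $c=\max_je^{\varphi_j}-1$, selecting the gradient of the first maximal piece. Define $z$ by $\langle b_j,z\rangle=-(1+\eta)$ for all $j$. Then $\|z\|^2\le(1+\eta)^2k/(1-2\eta)\le K$, and every $\varphi_j$ is nonpositive on $B(z,1)$. This proves (i).

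Write an iterate as $x=-\sum_js_jb_j/\beta_j$, and set $s_0=1$ and $s_{k+1}=0$. Then
$$\varphi_j=Ls_{j-1}-s_j+\frac{\eta^2}Ls_{j+1}.\tag{5.6}$$
Initially $s_1=\dots=s_k=0$. A step using piece $j$ occurs only when $\varphi_j>0$. It increases $s_j$ by $\omega_n(1-e^{-\varphi_j})\in(0,2)$ and leaves the other coefficients unchanged.

If $F(x)\le1$, then every $\varphi_j\le1$, so (5.6) gives $s_j\ge Ls_{j-1}-1$. By induction, $s_k\ge(L-1)^k$. Reaching such a point therefore takes at least
$$(L-1)^k/2\tag{5.7}$$
steps.

It remains to bound the values met along the way. The description of a step shows that $\varphi_j\ge-2$ throughout. Define
$$\pi_k=1,\qquad\pi_j=1-\eta^2/\pi_{j+1}\in[1/2,1],\qquad\psi_j=Ls_{j-1}-\pi_js_j.$$
By (5.6),
$$\psi_k=\varphi_k,\qquad\psi_j=\varphi_j+\frac{\eta^2}{L\pi_{j+1}}\psi_{j+1}\quad(j<k).$$
The coefficient of $\psi_{j+1}$ is at most $1/2$. Hence $\varphi_j\le\psi_j+2$, and $\psi_j\le2\max_i\varphi_i$ whenever this maximum is nonnegative.

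Let $U_j$ be the supremum of $\varphi_j$ over the run. Since $\psi_1\le L$, we have $U_1\le2L$. For $j\ge2$, the quantity $\psi_j$ starts at zero and increases only at steps using piece $j-1$. Before such a step it is at most $2U_{j-1}$, and the increase is at most $2L$. Thus
$$U_j\le2U_{j-1}+3L,\qquad\text{and hence}\qquad U_j\le U:=2^{k+2}L.$$

Replace the exponential on $[U,\infty)$ by its tangent at $U$. This changes neither the run nor property (i). The resulting convex function has Lipschitz constant at most $e^U(L/\eta)^k$. For $L=2^{-k-3}\ln M$, this is at most $M$ when $M$ is large. Now (5.7) gives (ii). $\square$

For integer $K\ge2$, Theorems 3.3 and 5.3 place the exponent between $K-1$ and $K$. We do not determine it at these values.
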